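# How rough can the target be in Langevin local approximation MCMC?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conrad, Davis, Marzouk, Pillai, and Smith showed that the Metropolis-adjusted Langevin algorithm (MALA) can take its gradients from a continually refined local approximation, and proved convergence for infinitely differentiable targets on a cube. We determine how far this smoothness can be relaxed. We work on the cube with a constant refinement probability, a prescribed mass matrix, and a version of their algorithm whose refinement loop always terminates. First, for step size $\epsilon$, posterior expectations converge whenever $\exp(a|\nabla\log\pi|^2)$ is integrable for some $a>\epsilon/8$, where the weak gradient is measured in the norm of the mass matrix and the chains start at points of differentiability. Second, no smaller constant works. We give an explicit target, differentiable everywhere and analytic except at one corner, on which the empirical distribution of every chain converges almost surely to the point mass at that corner. Exact MALA converges on this target, and so does the local approximation scheme with its drift truncated or removed. Both results hold for any fixed number of chains that share the approximation and update in turn.

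## 1. Introduction

When a posterior density is expensive to evaluate, Markov chain Monte Carlo (MCMC) can be run on a surrogate that is improved as sampling proceeds. Local approximation (LA) MCMC [2] builds this surrogate from polynomial fits to nearby evaluations. Conrad, Davis, Marzouk, Pillai, and Smith [1] extended the method to parallel chains and to Langevin proposals driven by the gradient of the fit. Their convergence result for these proposals [1, Theorem 3] concerns a $C^\infty$ target on a cube, with a constant probability of random refinement. Later work of Davis et al. [3] gives finite-time error bounds under an assumed pointwise bound on the surrogate error, which is motivated there by bounds on higher derivatives.

The user of a black-box model seldom knows how smooth it is. One might hope that this does not matter, since the Metropolis–Hastings correction compensates for a poor proposal and refinement only brings the surrogate closer to the truth. This suggests that LA+MALA should converge whenever exact MALA does.

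This work shows that it need not, and locates the threshold. We keep the cube and the constant refinement probability of [1, Theorem 3], take the mass matrix to be prescribed, and use the version of the algorithm described in Section 2. For the identity mass matrix and step size $\epsilon$, our first result is that posterior expectations converge, from almost every starting point, if
$$\int \exp\big(a|\nabla\log\pi|^2\big)<\infty\qquad\text{for some }a>\epsilon/8 .$$
No second derivative is needed, and the gradient may be unbounded or discontinuous.

Second, we consider the family
$$\log\pi(\theta)=A\,|\theta|^2\sqrt{\log(1+1/|\theta|)}\,\sin(1/|\theta|)+\text{const},\qquad\theta\in[0,1]^d .$$
Exact MALA converges for all $A$ and $\epsilon$. LA+MALA converges when $\epsilon A^2<8d$. When $\epsilon A^2>8d$, its estimate of the posterior mean of any continuous function $\varphi$ tends almost surely to $\varphi(0)$. The constant $\epsilon/8$ is therefore sharp. It does not depend on the dimension, the refinement probability, the error indicator, or the number of chains.

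It is well known that large gradients make MALA reject for long periods, and that truncating the drift helps [4]. Plecháč and Simpson [5] and Vogrinc and Kendall [6] quantify the loss of efficiency on rough targets. In those settings the exact sampler still has the correct limit. It is also known that adaptation can destroy ergodicity [7, 8], as can re-estimating a noisy density at the current state [9]. Our example is of this general kind, but its only adaptation is the addition of exact evaluations of the target. A sub-Gaussian condition also appears in recent work on inexact score oracles [10], where it concerns the error of a fixed oracle. The mechanism behind our example resembles Bouchaud's trap model [11]. The sharp constant in the convergence theorem relies on Dorronsoro's theorem on affine approximation [12].

Section 2 reviews the algorithm. Section 3 states the convergence theorem, and Section 4 presents the example. Algorithmic details and proofs are in the appendices.

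## 2. Review of local approximation MCMC with Langevin proposals

Let $\Theta=[0,1]^d$ and $\pi\propto e^{L}$, where $L$ is continuous. Fix $\epsilon>0$ and a continuous field $M(\theta)$ of symmetric positive definite matrices. Write $|v|_\theta^2=v^\top M(\theta)v$. Given a gradient or gradient estimate $g$ at $x$, the proposal density is
$$q(x,y\mid g)=\mathcal N\big(y;\ x+\tfrac{\epsilon}{2}M(x)g,\ \epsilon M(x)\big).$$
Proposals outside $\Theta$ are rejected. The density $q$ is bounded, and expanding the square gives
$$\Big|\log q(x,y\mid g)+\frac{\epsilon}{8}|g|_x^2\Big|\le C(1+|g|),\qquad x,y\in\Theta. \tag{2.1}$$
Throughout, $c$ and $C$ are positive constants that may depend on the target and on the fixed parameters of the algorithm. Balls $B(x,r)$ are closed, and $|E|$ denotes the volume of a set $E$.

Let $D$ be the set of points at which $L$ is differentiable relative to $\Theta$. Exact MALA uses $g=\nabla L(x)$ for $x\in D$. We denote its kernel by $K_\infty$ and its acceptance probability by $\alpha$. Its proposal density is everywhere positive. Hence, if $D$ has full measure, it converges to $\pi$ in total variation from every point of $D$ [13].

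LA+MALA stores the values of $L$ on a finite set $S\subset\Theta$. It replaces $L(\theta)$ and $\nabla L(\theta)$ by the value $\tilde L_S(\theta)$ and gradient $g_S(\theta)$ of a quadratic fitted to $N$ points within a distance $R_S(\theta)$ of $\theta$. Before accepting or rejecting, it may refine near the current state $\theta^-$ or the proposal $\theta^+$. Refinement is triggered at random with probability $\beta$, or by an error indicator such as cross validation. As in [1], the Gaussian variable that generates the proposal is held fixed during refinement.

We follow Algorithms 3 and 4 of [1], including their space-filling rule RefineNear. The theorems of [1] substitute a simpler rule that adds $\theta$ itself to $S$. That rule does nothing once $\theta\in S$, so a failed poisedness test could repeat forever. We do not use it, and we adopt three conventions.

* If the $N$ nearest points are not $\lambda$-poised, we enlarge the ball until it contains $N$ points that are.
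* The error indicator may trigger at most $\bar k$ refinements in one update. This makes the loop terminate for every target.
* Evaluations made near $\theta^+$ affect the fit at $\theta^-$, and conversely, only after the update ends.

Appendix A gives the resulting algorithm in full.

**Definition 2.1 (Standing assumptions).**

1. The number of chains $n\ge1$ is fixed. The chains share $S$ and update in turn.
2. The parameters $\beta\in(0,1)$ and $\bar k\in\{0,1,2,\dots\}$ are fixed. The error indicator is any measurable function of what has been computed so far.
3. We have $N\ge(d+1)(d+2)/2$ and $\lambda\ge\lambda_0(d,N)$, where $\lambda_0$ is the constant of Lemma A.1.
4. The finite initial set $S_0\subset\Theta$ admits a $\lambda$-poised fit at every point of $\Theta$.

Item 2 allows cross validation with any sequence of thresholds. Item 4 holds for any sufficiently fine grid. We write $X_t$ for the state of any one chain after $t$ of its own updates.

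## 3. Convergence for rough targets

**Theorem 1 (Convergence under a sub-Gaussian gradient).** *Assume Definition 2.1. Suppose that the continuous function $L$ has a weak gradient satisfying*
$$\int_\Theta\exp\big(a|\nabla L(\theta)|_\theta^2\big)\,d\theta<\infty \tag{3.1}$$
*for some $a>\epsilon/8$. Then $D$ has full measure. If $X_0\in D$, then for every bounded Borel function $\varphi$,*
$$\mathbb E\,\varphi(X_t)\to\pi(\varphi)\qquad\text{and}\qquad\frac1t\sum_{s<t}\varphi(X_s)\to\pi(\varphi)\ \text{ in probability}.$$
*If $\bar k=0$, then also $\|\mathrm{Law}(X_t)-\pi\|_{TV}\to0$.*

*If all gradient estimates are projected onto a fixed ball about the origin before use, the same conclusions hold assuming (3.1) only for some $a>0$. The ball may have radius zero, which removes the drift.*

In particular, the theorem covers every Lipschitz log-density at every step size.

**Remark 3.1 (Why does the quality of the fit not affect the constant?).** By (2.1), a chain with gradient estimate $g$ waits about $\exp(\epsilon|g|_x^2/8)$ steps before moving. A fit can overestimate the gradient by a factor depending on $\lambda$, so a direct argument would need a much larger value of $a$. However, a waiting chain keeps refining, and it passes through each dyadic scale in a bounded expected number of steps. A substantial overestimate requires a scale at which $L$ is far from affine. Dorronsoro's theorem implies that the number of such scales is an integrable function of the location.

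## 4. Trapping by refinement

Let $\rho(\theta)=(\theta^\top M(0)^{-1}\theta)^{1/2}$. For $A>0$ define
$$L_A(\theta)=A\rho^2\sqrt{\log(1+1/\rho)}\,\sin(1/\rho),\qquad L_A(0)=0 .$$
This function is analytic away from the origin and differentiable at the origin. Exact MALA therefore converges from every starting point. As $\theta\to0$ we have $|\nabla\rho|_\theta\to1$, and so
$$|\nabla L_A(\theta)|_\theta^2=A^2\big(\cos^2(1/\rho)+o(1)\big)\log(1/\rho). \tag{4.1}$$
Thus (3.1) holds whenever $aA^2<d$. By Theorem 1, the scheme with truncated drift converges for every $A$, and LA+MALA itself converges if $\epsilon A^2<8d$.

**Theorem 2 (Collapse to a point).** *Assume Definition 2.1, and let $L=L_A$ with $\epsilon A^2>8d$. There is $\gamma>0$ such that, for any starting points, every chain almost surely satisfies*
$$\#\{s<t:\ |X_s|>(\log t)^{-2}\}\le t^{1-\gamma}\qquad\text{for all large }t .$$
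*Consequently, for every continuous $\varphi$,*
$$\frac1t\sum_{s<t}\varphi(X_s)\to\varphi(0)\ \text{ almost surely},\qquad\text{and}\qquad\frac1t\sum_{s<t}\|\mathrm{Law}(X_s)-\pi\|_{TV}\to1 .$$

Given $0<a<\epsilon/8$, choose $A$ with $8d/\epsilon<A^2<d/a$. Then (3.1) holds and the sampler fails, so the constant in Theorem 1 cannot be lowered. Since $L_A$ is Hölder continuous of every order less than one, no Hölder condition weaker than Lipschitz continuity suffices either. Starting the chains from $\pi$ does not help.

**Remark 4.1 (Where does the failure come from?).** The following heuristic guides the proof. At distance $\delta$ from the corner, $L_A$ has ripples of wavelength about $\delta^2$. After about $\delta^{-2d}$ ordinary steps, the shared set almost resolves them. During those steps the chains make about $\delta^{-d}$ proposals into the rippled region. Exact MALA would reject proposals to the steep parts, because the reverse move is too unlikely. The surrogate sees no large gradient and accepts them. A short run of refinements then reveals the gradient, and the chain is held for up to about $\delta^{-\epsilon A^2/8}$ steps. The time spent in this way exceeds $\delta^{-2d}$ when $\epsilon A^2>8d$.

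The example also limits what can be proved for smooth targets. The time that LA+MALA needs to reach and keep a given accuracy cannot be bounded by the time that exact MALA needs from the same starting point.

**Corollary 3 (Smooth targets).** *Fix the algorithm as in Definition 2.1, together with its starting points. There is $t_0$ such that, for every $t_1$, some $L\in C^\infty(\Theta)$ has both of the following properties. Exact MALA started at $X_0$ is within total variation distance $0.01$ of $\pi$ at all times $t\ge t_0$. LA+MALA is at distance more than $0.99$ from $\pi$ at some time $t\ge t_1$.*

## 5. Conclusions

In the setting studied here, the smoothness hypothesis of [1, Theorem 3] can be weakened to the integrability condition (3.1) with $a>\epsilon/8$, and to no smaller value of $a$. Below that threshold, an accurate gradient obtained after a move has been accepted can make the sampler inconsistent. Truncating the drift removes the threshold and requires no additional model evaluations.

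We have not settled the critical cases $a=\epsilon/8$ and $\epsilon A^2=8d$. With an active error indicator, we prove convergence on every Borel set, but not in total variation. Decaying refinement probabilities, and mass matrices computed from the surrogate, lie outside both theorems.

## Appendix A. Complete algorithm description

Let $Y\subset S$ have $N$ points, and let $R=\max_{y\in Y}|y-\theta|$. We call $Y$ a *stencil at $\theta$ of radius $R$* if
$$\max_{B(\theta,R)}|P|\le\lambda\max_Y|P|$$
for every polynomial $P$ of degree at most two. Up to constants, this is $\lambda$-poisedness in the sense of [14].

Let $R_S(\theta)$ be the least radius of a stencil at $\theta$. It cannot increase when $S$ grows. The least squares quadratic on a stencil of this radius defines $\tilde L_S(\theta)$ and $g_S(\theta)$.

The routine RefineNear$(\theta,S)$ adds to $S$ a point of $B(\theta,R_S(\theta))\cap\Theta$ that is farthest from $S$. We refer to this as a *call* with *center* $\theta$ and *radius* $R_S(\theta)$. Ties are always broken by a fixed measurable rule.

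**Algorithm 1** (one update from $\theta^-=x$, with shared set $S$).

1. Draw $z\sim\mathcal N(0,I)$. Set $S^-=S^+=S$.
2. Set $\theta^+=x+\frac\epsilon2M(x)g_{S^-}(x)+(\epsilon M(x))^{1/2}z$.
3. Toss a coin with probability $\beta$ of heads. On heads, choose a sign $\pm$ uniformly. On tails, the error indicator may supply a sign, provided it has supplied fewer than $\bar k$ in this update.
4. If a sign was obtained, set $S^\pm\leftarrow$ RefineNear$(\theta^\pm,S^\pm)$ and return to Step 2. The call is skipped if its center is outside $\Theta$.
5. Reject if $\theta^+\notin\Theta$. Otherwise accept with probability
$$\tilde\alpha=\min\left(1,\ \frac{e^{\tilde L_{S^+}(\theta^+)}\,q(\theta^+,x\mid g_{S^+}(\theta^+))}{e^{\tilde L_{S^-}(x)}\,q(x,\theta^+\mid g_{S^-}(x))}\right).$$
6. Set $S\leftarrow S^-\cup S^+$.

An accepted update is called a *move*. We say that $S$ is an *$h$-cover* if every point of $\Theta$ is within distance $h$ of $S$. Let $d_3(y,S)$ be the distance from $y$ to its third nearest point of $S$. This function is $1$-Lipschitz in $y$, and $d_3(y,S)\le R_S(y)$.

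**Lemma A.1 (Fits and refinements).** *There are $\lambda_0$ and $c_0\in(0,1)$, depending only on $d$ and $N$, such that the following hold for $\lambda\ge\lambda_0$. Write $R=R_S(\theta)$.*

*(a) For every polynomial $P$ of degree at most two,*
$$|\tilde L_S(\theta)-P(\theta)|+R\,|g_S(\theta)-\nabla P(\theta)|\le C\sup_{B(\theta,R)\cap\Theta}|L-P| .$$

*(b) A call at $\theta$ adds a point at distance more than $c_0R$ from $S$. In particular, $R\le h/c_0$ if $S$ is an $h$-cover.*

*(c) A call at $\theta$ multiplies $R_S(\theta)$, and $d_3(y,S)$ for every $y$, by a factor of at least $c_0/5$.*

*Proof.* (a) The fit is linear and reproduces $P$, so we may take $P=0$. Least squares is an orthogonal projection. Hence the fitted quadratic $F$ is bounded on $B(\theta,R)$ by $\lambda\sqrt N$ times the supremum on the right. For unit vectors $e$, we have $2R\,\nabla F(\theta)\cdot e=F(\theta+Re)-F(\theta-Re)$.

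(b) Suppose that every point of $B(\theta,R)\cap\Theta$ is within $c_0R$ of $S$. Since $R\le\sqrt d$, the set $B(\theta,R/4)\cap\Theta$ contains a cube of side $R/(4\sqrt d)$. Place in this cube a scaled copy of a fixed $N$-point set on which no nonzero quadratic vanishes. Replace each of its points by a point of $S$ within distance $c_0R$. If $c_0$ is small, the new points are distinct and lie in $B(\theta,R/2)$. By equivalence of norms on quadratics, they form a stencil once $\lambda\ge\lambda_0(d,N)$. This contradicts the minimality of $R$.

(c) Suppose that either quantity decreases to $r$. Then a ball of radius $r$, about $\theta$ or $y$ respectively, contains the new point and an old point. By (b), $c_0R<2r$. This proves the first claim. For the second, note that $d_3(y,S)\le|y-\theta|+R\le r+2R\le5r/c_0$. ∎

**Lemma A.2 (Counting calls).** *There is an integer $m=m(d,N)$ such that the following hold on every run.*

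*(a) For any $x$ and $R$, at most $m$ calls have center in $B(x,R)$ and radius in $(R/2,R]$. Hence, for $h<h'$, at most $m\lceil\log_2(h'/h)\rceil$ calls have center in $B(x,h)$ and radius in $(h,h']$.*

*(b) If the shared set satisfies $d_3(y,S)\le h$, then $y$ is within $Ch$ of $S_0$ or of the center of an earlier call.*

*Proof.* Of two calls with the same sign, the later one sees the point added by the earlier one.

For (a), the points added with a given sign are therefore $c_0R/2$-separated. They lie in $B(x,2R)$, so a volume bound applies.

For (b), consider three points of $S$ in $B(y,h)$. If none belongs to $S_0$, two were added with the same sign. By Lemma A.1(b), the later call had radius less than $2h/c_0$. Its center is thus within $Ch$ of $y$. ∎

Now fix one update from $x$ and condition on the past. Let $g_j$ be the gradient estimate at $x$ after $j$ successive calls at $x$, starting from $S$. These vectors are determined by the past. Every proposal computed in Step 2 is one of the *candidates*
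$$y_j=x+\tfrac\epsilon2M(x)g_j+(\epsilon M(x))^{1/2}z .$$
Extend the coin tosses to an infinite sequence, and let $J$ be the position of the $(\bar k+1)$st tail. Only candidates with $j<J$ can be computed. The variable $J$ is independent of $z$ and has exponential tails.

By Lemma A.1(a), $\tilde L$ is uniformly bounded. Together with (2.1), this gives
$$\tilde\alpha\ge c(G)>0\quad\text{whenever }\theta^+\in\Theta\text{ and }|g_{S^+}(\theta^+)|\le G. \tag{A.1}$$
Define also
$$D_k=\{y\in\Theta:\ |L(y')-L(y)|\le k|y'-y|\text{ for all }y'\in\Theta\}.$$
These sets increase with $k$, and their union contains $D$. On $D_k$, Lemma A.1(a) gives $|g_S|\le Ck$ for every $S$.

**Lemma A.3 (One update).**

*(a) Let $\mathcal J$ be a set of indices determined by the past. The probability that a computed candidate with index in $\mathcal J$ lies in a set $E$ is at most*
$$C\sup_{j\in\mathcal J}\int_Eq(x,y\mid g_j)\,dy\le C|E| .$$

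*(b) Suppose that $D$ has full measure. There is $\eta_0>0$ with the following property. If $|g_j-g_0|\le\eta_0$ for all $j\le\bar k$, then the chain moves into $\Theta_0=[\frac18,\frac78]^d$ with probability at least $c\inf_{y\in\Theta}q(x,y\mid g_0)$.*

*Proof.* (a) Sum $\mathbb P(J>j)\,\mathbb P(y_j\in E)$ over $j\in\mathcal J$.

(b) Choose $k$ with $|\Theta\setminus D_k|\le2^{-d-1}/(\bar k+1)$. Choose $\eta_0$ so that the shifts $y_j-y_0$, $j\le\bar k$, have length at most $1/8$. These shifts do not depend on $z$. The values of $y_0\in[\frac14,\frac34]^d$ for which all of $y_0,\dots,y_{\bar k}$ lie in $D_k\cap\Theta_0$ therefore form a set of volume at least $2^{-d-1}$. If the first $\bar k+1$ tosses are tails, the final proposal is one of these candidates, whatever the indicator does. Now apply (A.1). ∎

## Appendix B. Proofs of the main results

### B.1. Proof of Theorem 1

Condition (3.1) places $L$ in $W^{1,p}$ for every finite $p$. It follows that $L$ is differentiable almost everywhere and extends to a function in $W^{1,4}(\mathbb R^d)$. Define
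$$\omega(x,r)=\inf_{P\text{ affine}}\ \frac1r\operatorname*{avg}_{B(x,r)}|L-P| .$$
Dorronsoro's theorem [12, Theorem 2] states that, for $1<p<\infty$ and $L\in W^{1,p}(\mathbb R^d)$,
$$\Big\|\Big(\int_0^\infty\omega(\cdot,r)^2\,\frac{dr}r\Big)^{1/2}\Big\|_{L^p}\le C\|L\|_{W^{1,p}} .$$
We use it with $p=4$. Since $\omega(x,r)\le2^{d+1}\omega(x,r')$ for $r\le r'\le2r$, it shows that the function
$$\Omega(x)=\sum_{r\text{ dyadic}}\omega(x,r)^2$$
is square integrable.

**Lemma B.1 (Most scales are flat).** *Let $\eta>0$ and $0<a'<a$. There are nonnegative functions $\Gamma$ and $\nu$ with $\int_\Theta(e^{a'\Gamma^2}+\nu)<\infty$ and the following property. For almost every $x$, all but at most $\nu(x)$ of the dyadic scales $r\le2\sqrt d$ admit an affine $P$ with*
$$\sup_{B(x,r)\cap\Theta}|L-P|\le\eta r\qquad\text{and}\qquad|\nabla P|_x\le\Gamma(x).$$
*We call such scales flat at $x$.*

*Proof.* Define $\Gamma_0(x)\ge0$ by
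$$e^{a\Gamma_0(x)^2}=\sup_{r:\,B(x,r)\subset\Theta}\ \operatorname*{avg}_{y\in B(x,r)}e^{a|\nabla L(y)|_y^2}.$$
The Hardy–Littlewood maximal inequality gives $|\{\Gamma_0>s\}|\le Ce^{-as^2}$. Choose $\zeta>0$ with $a'(1+\zeta)^2<a$. Then choose $r_0$ so that $|v|_x\le(1+\zeta)|v|_y$ whenever $|x-y|\le r_0$.

Fix $r\le\min(r_0,\operatorname{dist}(x,\partial\Theta))$. By Jensen's inequality, the average of $|\nabla L(y)|_y$ over $B(x,r)$ is at most $\Gamma_0(x)$. By Markov's inequality, $|\nabla L(y)|_y$ exceeds $\Gamma_0(x)+s$ on at most a fraction $e^{-as^2}$ of this ball. The normalized $L^{2d}$ norm of $\nabla L$ on the ball is therefore at most $C(1+\Gamma_0)$. By Morrey's inequality, $v\mapsto L(x+rv)/r$ is Hölder continuous of order $1/2$ on the unit ball, with constant $C(1+\Gamma_0)$.

Let $P$ attain $\omega(x,r)$. Since $\operatorname{avg}|P-L(x)|\le2\operatorname{avg}|L-L(x)|$, we have $|\nabla P|\le C(1+\Gamma_0)$. Thus $(L-P)(x+rv)/r$ satisfies a Hölder bound of the same form. There are now two cases.

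If $\sup_{B(x,r)}|L-P|>\eta r$, the Hölder bound forces $\omega(x,r)\ge c(1+\Gamma_0)^{-2d}$. This can happen for at most $C(1+\Gamma_0)^{4d}\Omega(x)$ dyadic scales.

Otherwise, the divergence theorem gives $|\nabla P-\operatorname{avg}\nabla L|\le d\eta$. Hence $|\nabla P|_x\le(1+\zeta)\Gamma_0(x)+C$, and we take the right side as $\Gamma(x)$.

We may therefore set
$$\nu=C+C\log\frac1{\operatorname{dist}(\cdot,\partial\Theta)}+C(1+\Gamma_0)^{4d}\,\Omega .$$
This is integrable by the Cauchy–Schwarz inequality. The tail bound on $\Gamma_0$ makes $e^{a'\Gamma^2}$ integrable. ∎

**Lemma B.2 (Domination).** *Under the hypotheses of Theorem 1, there are $H\in L^1(\Theta)$ and a sequence $e_t\to0$ such that*
$$\mathbb P(X_t\in E)\le\int_EH+e_t\qquad\text{for all Borel sets }E\subset\Theta .$$

*Proof.* Fix $a'\in(\epsilon/8,a)$. Call an update from $x$ *flat* if it begins with $R_S(x)\in(r/2,r]$ for a scale $r$ that is flat at $x$.

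In a flat update, Lemma A.1(a) and (c) give $|g_j-\nabla P|\le C\eta$ for $j\le\bar k$. Choose $\eta$ so that $C\eta\le\eta_0/2$. By Lemma A.3(b) and (2.1), a flat update is then accepted with probability at least
$$p(x)=c\,e^{-a'\Gamma(x)^2}.$$
If the gradients are projected onto a fixed ball, their differences do not increase and $q$ is bounded below on $\Theta\times\Theta$. In that case we may take any $a'\in(0,a)$ and a constant $p$. This is the only place where $a>\epsilon/8$ is used.

Each update that is not flat begins with a random call at $x$ with probability $\beta/2$. By Lemma A.2(a), at most $m\nu(x)$ such calls can ever occur. Among $2u$ updates, either at least $u$ are flat or at least $u$ are not. Hence, whatever the past, the probability that the next $2u$ updates from $x$ are all rejected is at most
$$(1-p(x))^u+\mathbb P\big(\mathrm{Bin}(u,\beta/2)\le m\nu(x)\big). \tag{B.1}$$
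The sum of (B.1) over $u\ge0$ is at most $1/p(x)+2(m\nu(x)+1)/\beta$, which is integrable in $x$.

At $X_0\in D$, the tangent plane shows that all small scales are flat, with $|\nabla L(X_0)|_{X_0}$ in place of $\Gamma$. So (B.1) applies there with $p>0$ and $\nu<\infty$. Thus the probability $e_t$ of no move by time $t$ tends to zero.

On the complementary event, decompose according to the time of the last move. By Lemma A.3(a), the probability of a move into $dy$ at any given time is at most $C\,dy$. Multiplying by (B.1) and summing over the elapsed time proves the lemma with $H=C(1/p+\nu+1)$. ∎

We now prove the theorem. Let $\mathcal F_t$ be the history just before the chain updates from $X_t$, and let $S_t$ be the shared set at that moment. By Lemma A.3(a), all states of the chain lie in $D$ almost surely.

*Step 1: the fitting radii vanish.* By Lemma B.2,
$$\mathbb P(X_t\in D_k\text{ infinitely often})\ge1-\int_{\Theta\setminus D_k}H .$$
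Letting $k\to\infty$ shows that almost surely the chain visits some $D_k$ infinitely often.

Fix a ball $B(y,h)$ with rational center in $\Theta$ and rational radius. By (2.1), an update from $D_k$ begins with a call centered in this ball with probability bounded below. By the conditional Borel–Cantelli lemma, there are infinitely many such calls. By Lemma A.2(a), one of them has radius at most $h$, so $S_t$ eventually meets $B(y,2h)$. Lemma A.1(b) now gives $\sup_\theta R_{S_t}(\theta)\to0$ almost surely.

*Step 2: comparison of one update with $K_\infty$.* For $y\in D$, put
$$\Delta_h(y)=\sup_{y'\in\Theta,\ 0<|y'-y|\le h}\frac{|L(y')-L(y)-\nabla L(y)\cdot(y'-y)|}{|y'-y|}.$$
This tends to zero as $h\to0$. Suppose that $\sup R_{S_t}\le h\le1$ and $X_t=x$. By Lemma A.1(a), every estimate of $L(y)$ or $\nabla L(y)$ made in the update has error at most $C\Delta_h(y)$. Hence
$$|\tilde\alpha-\alpha(x,\theta^+)|\le\xi_h(x,\theta^+)$$
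for $\theta^+\in D$, where $\xi_h\le1$ is a deterministic function that tends to zero pointwise on $D\times D$.

Fix a Borel function $\psi$ with $|\psi|\le1$, and let $F_x(y)=\alpha(x,y)(\psi(y)-\psi(x))$ on $D$, extended by zero. Let $y_*$ be the exact proposal generated by the same $z$. Each $y_j-y_*$ is $\mathcal F_t$-measurable and has length at most $C\Delta_h(x)$. Moreover,
$$|F_x(\theta^+)-F_x(y_*)|\le\sum_{j<J}|F_x(y_j)-F_x(y_*)| .$$
Using Lemma A.3(a) and the boundedness of $q$, we obtain
$$\big|\mathbb E[\psi(X_{t+1})\mid\mathcal F_t]-K_\infty\psi(x)\big|\le C\int_D\xi_h(x,y)\,dy+C\sup_{|v|\le C\Delta_h(x)}\|F_x(\cdot+v)-F_x\|_{L^1}. \tag{B.2}$$
For every $x\in D$, the right side tends to zero as $h\to0$, because translation is continuous in $L^1$. The left side is at most $2$. Step 1, Lemma B.2, and dominated convergence therefore show that the left side tends to zero in mean as $t\to\infty$.

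*Step 3: conclusion.* We may assume $|\varphi|\le1$ and $\pi(\varphi)=0$. Apply Step 2 to $\psi=K_\infty^j\varphi$ for $j<k$, and telescope. This gives
$$\limsup_{t\to\infty}\mathbb E\,\big|\mathbb E[\varphi(X_{t+k})\mid\mathcal F_t]\big|\le b_k:=2\int_\Theta\|K_\infty^k(x,\cdot)-\pi\|_{TV}\,H(x)\,dx .$$
Since $b_k\to0$, we get $\mathbb E\varphi(X_t)\to0$.

The same bound applies to $|\mathbb E\,\varphi(X_t)\varphi(X_{t+k})|$. The average of $\varphi$ over a block of $l$ consecutive steps thus has limiting second moment at most $\frac2l\sum_{k<l}b_k$. This tends to zero as $l\to\infty$, and splitting a long average into blocks proves the law of large numbers.

If $\bar k=0$, the index of the final candidate is independent of $z$. The law of $\theta^+$ is then within $C\Delta_h(x)$ of the law of $y_*$ in total variation. The last term of (B.2) may be replaced by $C\Delta_h(x)$, so all the estimates are uniform over $|\varphi|\le1$. This gives convergence in total variation.

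For projected gradients, the same steps apply with $K_\infty$ the exact kernel that uses the projected gradient. ∎

### B.2. Proof of Theorem 2

We first record three bounds on the surrogate gradient. Put $G(s)=\sqrt{\log(2+1/s)}$. Differentiation gives $\|\nabla^kL_A(\theta)\|\le C|\theta|^{2-2k}G(|\theta|)$ for $0\le k\le3$ and $\theta\neq0$. With $R=R_S(\theta)$, Lemma A.1(a) yields
$$|g_S(\theta)|\le C\,G(|\theta|), \tag{B.3}$$
$$|g_S(\theta)|\le C\,(|\theta|+R)^2\,G(|\theta|+R)/R, \tag{B.4}$$
$$|g_S(\theta)-\nabla L_A(\theta)|\le C\,G(|\theta|)\,\big(R/|\theta|^2\big)^2\qquad\text{if }R\le|\theta|/2 . \tag{B.5}$$
For (B.4) take $P=0$; this bound also holds at $\theta=0$. For (B.5) take the quadratic Taylor polynomial. For (B.3) take $P=L_A(\theta)$ and use $|L_A(y)-L_A(\theta)|\le CG(|\theta|)|y-\theta|$. The last inequality follows from the gradient bound when $|y-\theta|\le|\theta|/2$, and from $|L_A(y)|\le C|y|$ otherwise.

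**Parameters.** Number the updates of all chains consecutively, and consider the first $T$ of them. Every $o(1)$ below is deterministic and refers to $T\to\infty$. Let $\kappa=\epsilon A^2/8>d$, and fix $\sigma\in(0,1)$ with $d+\sigma<\kappa$. Set
$$C_1=3m\log_2(2/\beta),\qquad\eta=\frac{\sigma}{2(1+C_1)}<\frac14,$$
$$\delta=T^{-1/(2d)},\qquad F=\lceil\delta^\eta T\rceil,\qquad h_0=\delta^2\log(1/\delta),\qquad h_1=\delta^{2-2\eta}.$$

The trapping region is
$$Q=\{\theta\in\Theta:\ \delta\le\rho\le2\delta,\ \ \kappa\cos^2(1/\rho)\ge d+\sigma\}.$$
Let $Q^\circ=\{y:B(y,\delta^3)\subset Q\}$. Across the shell $\delta\le\rho\le2\delta$, the phase $1/\rho$ runs through many periods, while a displacement of length $\delta^3$ changes it by only $O(\delta)$. Hence $|Q^\circ|\ge c\delta^d$.

Let $U=B(0,(\log T)^{-2})\cap\Theta$. Call an update *free* if it starts outside $U$. Let $\tau_1$ and $\tau_2$ be the indices of the $F$th and $2F$th free updates. We will show that
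$$\mathbb P(\tau_2\le T)=O(T^{-2}). \tag{B.6}$$

**A counting inequality.** For an adapted sequence of events, let $Z_s$ be the number that occur by update $s$, and let $\Lambda_s$ be the sum of their conditional probabilities. Both $e^{Z_s-2\Lambda_s}$ and $e^{\Lambda_s/2-Z_s}$ are supermartingales. Put $b=\log^2T$. By the maximal inequality, with probability at least $1-2e^{-b}$,
$$\Lambda_s/2-b\le Z_s\le2\Lambda_s+b\qquad\text{for all }s. \tag{B.7}$$

We work on the event that all of the following hold.

* Inequality (B.7) holds for each of the $O(T)$ sequences of events counted below.
* Each of the first $T$ updates has $J\le b$.
* None of these updates computes a candidate in $B(0,T^{-3})$.

By Lemma A.3(a), this event has probability $1-O(T^{-2})$. We suppose that $\tau_2\le T$ and derive a contradiction for large $T$. All counts below stop at $\tau_2$.

*Step 1: few proposals land in the cube.* For an update from $x$, put $w=\sup_j\sup_{y\in\Theta}q(x,y\mid g_j)\le C$. Let $W$ be the sum of $w$ over the updates up to $\tau_2$. We claim that
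$$W\le T^{o(1)}F. \tag{B.8}$$

There are at most $2F+n$ moves to points outside $U$, since the next update of the chain concerned is free. By Lemma A.3(a) and (B.7), there are at most $C|U|W+b$ moves into $U$. The number of states visited is therefore at most $C(F+|U|W)$.

Call an update *coarse* if it begins with $R_S(x)>T^{-7}$. With probability $\beta/2$, a coarse update begins with a random call at $x$. By Lemma A.2(a), each state receives at most $C\log T$ calls of radius greater than $T^{-7}$. By (B.7), the number of coarse updates is at most $C(F+|U|W)\log T$.

In any other update, either $x=0$ or $|x|\ge T^{-3}$. By (B.4) or (B.5), every $g_j$ is within $o(1)$ of $\nabla L_A(x)$, whose length is $O(\sqrt{\log T})$. By (2.1) and Lemma A.3(b), the chain moves into $\Theta_0$ with probability at least $T^{-o(1)}w$. There are at most $2F+n$ such moves. By (B.7), these updates contribute at most $T^{o(1)}F$ to $W$.

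Altogether, $W\le T^{o(1)}F+C|U|(\log T)W$. Since $|U|\log T\to0$, (B.8) follows.

*Step 2: most of $Q$ remains unresolved.* Every center is an initial state or a computed candidate. Fix any constant $C'$. By Lemma A.3(a), (B.7), (B.8), and the bound $J\le b$, at most $\delta^{d-o(1)}F$ distinct centers lie in $B(0,C'\delta)$. Lemma A.2(b) then gives, at all times up to $\tau_2$,
$$\big|\{y\in Q:\ d_3(y,S)\le h_0\}\big|\le\delta^{d-o(1)}F\,h_0^d=\delta^{d+\eta-o(1)}\le\tfrac12|Q^\circ| . \tag{B.9}$$

*Step 3: after $\tau_1$, all radii are at most $Ch_1$.* In a free update, (B.3) gives $|g_0|=O(\sqrt{\log\log T})$. Hence
$$q(x,y\mid g_0)\ge T^{-o(1)}\qquad\text{for all }y\in\Theta. \tag{B.10}$$
Partition $\Theta$ into cubes of diameter at most $h_1$ and volume at least $ch_1^d$. A free update begins with a call centered in a given cube with probability at least $T^{-o(1)}h_1^d$. By (B.7), the number of calls centered in each cube by time $\tau_1$ is at least
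$$T^{-o(1)}Fh_1^d-b\ge\delta^{-\eta+o(1)} .$$
By Lemma A.2(a), only $O(\log T)$ of them can have radius greater than $h_1$. Thus $S$ is a $2h_1$-cover after $\tau_1$, and Lemma A.1(b) gives $R_S\le Ch_1$ everywhere.

*Step 4: the chains enter $Q$ often.* Consider a free update after $\tau_1$. By (B.5) and Step 3, all of its candidates are within $\delta^{4-4\eta-o(1)}\le\delta^3$ of $y_0$. By (B.9) and (B.10), the following three events occur together with conditional probability at least $\delta^{d+o(1)}$: the candidate $y_0$ lies in $Q^\circ$; it satisfies $d_3(y_0,S)>h_0$; and the first $\bar k+1$ tosses are tails.

In that case $\theta^+\in Q$, we have $d_3(\theta^+,S)\ge h_0/2$, and at most $\bar k$ calls are made. Lemma A.1(c) gives $R_{S^+}(\theta^+)\ge ch_0$. By (B.4), $g_{S^+}(\theta^+)$ is bounded, so (A.1) gives $\tilde\alpha\ge c$.

There are $F$ free updates in $(\tau_1,\tau_2]$. By (B.7), the number of moves into $Q$ during this period is at least
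$$\delta^{d+o(1)}F-b=\delta^{-d+\eta+o(1)}. \tag{B.11}$$

*Step 5: the chains cannot leave $Q$ that often.* Call an update from $x$ *trapped* if $x\in Q$ and its refinement loop ends with $R_{S^-}(x)\le\delta^{2+\eta}$.

Consider the first update of a chain after one of the moves counted in (B.11). By Step 3 and Lemma A.2(a), it is trapped if it begins with
$$m\lceil\log_2(C\delta^{-3\eta})\rceil+1$$
consecutive random calls at $x$. This has probability at least $c\,\delta^{C_1\eta}$. All but $n$ of these first updates occur by $\tau_2$. By (B.7), the number of distinct visits to $Q$ that contain a trapped update is at least
$$\delta^{-d+(1+C_1)\eta+o(1)}=\delta^{-d+\sigma/2+o(1)}. \tag{B.12}$$
Radii never increase, so every later update from the same state is also trapped. All but $n$ of these visits must therefore end, by time $\tau_2$, with an accepted trapped update.

On the other hand, (B.5) shows that a trapped update uses a gradient within $o(1)$ of $\nabla L_A(x)$. By (4.1), (2.1), and the definition of $Q$, the corresponding proposal density is at most $\delta^{d+\sigma-o(1)}$ on $\Theta$. Apply Lemma A.3(a) to the indices $j$ for which $j$ calls at $x$ bring the radius to at most $\delta^{2+\eta}$. It shows that any update is both trapped and accepted with conditional probability at most $\delta^{d+\sigma-o(1)}$. By (B.7), the number of such updates is at most
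$$T\delta^{d+\sigma-o(1)}+b=\delta^{-d+\sigma-o(1)} .$$
This contradicts (B.12) for large $T$, and proves (B.6).

By the Borel–Cantelli lemma, almost surely fewer than $2F=O(T^{1-\eta/(2d)})$ of the first $T$ updates are free, for all large $T$. Taking $T=nt$ gives the first assertion of the theorem with $\gamma=\eta/(4d)$. The assertion about continuous $\varphi$ follows at once.

Finally, for any $r>0$,
$$\|\mathrm{Law}(X_s)-\pi\|_{TV}\ge\mathbb P(|X_s|\le r)-\pi(B(0,r)) .$$
Average over $s<t$, let $t\to\infty$ using dominated convergence, and then let $r\to0$. ∎

### B.3. Proof of Corollary 3

Fix $A$ with $\epsilon A^2>8d$. For the target $L_A$, choose $t_0$ at which exact MALA is at distance less than $0.01$ from $\pi$. By Theorem 2, choose $t\ge t_1$ at which LA+MALA is at distance more than $0.99$.

Multiply $L_A$ by a smooth cutoff with values in $[0,1]$ that vanishes on $B(0,1/k)$ and equals one outside $B(0,2/k)$. Call the result $L^{(k)}$. In finitely many steps, either algorithm almost surely evaluates its target at finitely many points. At all of these points, including the origin if it occurs, the values and gradients of $L^{(k)}$ and $L_A$ agree once $k$ is large.

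The laws at times $t_0$ and $t$ therefore converge in total variation as $k\to\infty$, and so do the targets. Both strict inequalities persist for large $k$. Since the distance of the exact chain from its stationary distribution is nonincreasing in time, the corollary follows. ∎
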